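# When Does Multiple Kernel Learning Beat the Average Kernel?

Claude

*Autonomous unpublished manuscript*

## Abstract

Smooth multiple kernel learning (SMKL) regularizes the kernel weights by their entropy, and starts from the SVM with the average kernel. We ask when SMKL, or any other form of MKL, can improve on this starting point. For linear kernels on blocks of Gaussian features, with sample size proportional to dimension, we find the exact boundary in closed form. On one side, no symmetric regularizer beats the tuned average kernel, even if it is chosen after seeing the data and the true classifier. On the other side, a box constraint on the weights already beats it. With one feature per kernel, entropy helps at every sample size if fewer than one third of the kernels are relevant. When almost all are relevant, entropy and all $L_q$-norms need exponentially more samples per feature than the box constraint before they help.

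## Introduction

Multiple kernel learning (MKL) trains a classifier together with a combination of base kernels (Lanckriet et al. 2004). Sparse combinations can lose useful kernels, and Xu et al. (2010) proposed SMKL, which prevents this by an entropy regularizer. They tested it on a toy problem with one kernel per feature, varying the fraction $\rho$ of relevant features, which they call the complementary information ratio. Their algorithm is initialized with the average-kernel SVM but is not compared with it. This suggests a question: for which $\rho$ and which sample sizes is it worth leaving the initial point at all?

Two lines of work bear on this question. The first concerns MKL itself. The average kernel is known to be hard to beat in experiments (Cortes 2009; Gehler and Nowozin 2009), and risk bounds suggest that dense targets favor dense weights (Kloft et al. 2011; Kloft and Blanchard 2012). A comparison of upper bounds, however, cannot locate a boundary.

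The second line computes exact high-dimensional errors. For classification, it describes a fixed penalty by a system of equations (Aubin et al. 2020; Salehi, Abbasi, and Hassibi 2020). For least squares, Wang, Weng, and Maleki (2020) show that ridge beats each other bridge penalty as the noise tends to infinity. Celentano and Montanari (2022) bound the risk of deterministic symmetric convex penalties from below and compare it with the Bayes risk. These results do not determine when the average kernel is optimal within MKL.

In this paper we settle the question for a Gaussian version of the toy problem. Let each kernel use $r$ features, let $E$ be the limiting test error of the tuned average-kernel SVM, and put $\xi^*=\cot(\pi E)$. Some form of MKL has a smaller limiting error if
$$(\xi^*)^2<(1-\rho)\Big(\exp\frac{r(\xi^*)^2}{2\rho}-1\Big),\tag{1}$$
and none does if the strict reverse inequality holds. We first prove a criterion for an arbitrary bounded profile of kernel relevance. We then derive (1), and show that SMKL and $L_q$-MKL fall short of this boundary. Finally, we evaluate the boundary on the original toy data.

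## Related Work

Let $X\in\mathbb R^{n\times d}$ hold the samples, let $y\in\{\pm1\}^n$ hold the labels, and put $A=\operatorname{diag}(y)X$. The $d=rm$ features form $m$ blocks of size $r$, and the $i$-th base kernel is the linear kernel on block $i$. For $w\in\mathbb R^d$, we write $w_i\in\mathbb R^r$ for a block, $|w_i|$ for its Euclidean norm, and $\|w\|$ for the norm of the whole vector. The all-ones vector is $e$. Like Xu et al. (2010), we use no bias term.

MKL with a regularizer $R$ seeks a saddle point of
$$\min_{p\ge0}\ \max_{0\le\alpha\le C}\ e^\top\alpha-\frac12\sum_{i=1}^m p_i|z_i|^2+R(p),\qquad z=A^\top\alpha,\tag{2}$$
and classifies with $w_i=p_iz_i$. Rescaling $p$ amounts to changing $C$. The main examples are as follows.

- The *average kernel* has equal weights.
- *SMKL* has $p_i\propto\exp(|z_i|^2/\lambda)$.
- *$L_q$-MKL* has $p_i\propto|z_i|^{2/(q-1)}$. For $q=1$, only the largest $|z_i|$ receive weight.
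- *Box MKL* restricts the simplex to $\underline p\le p_i\le\overline p$ (compare Micchelli, Morales, and Pontil 2013).

We call a solution of one of the first three kinds *classical*, whatever its parameters.

If $R$ is invariant under permutations, exchanging two weights in a saddle point shows that
$$|z_i|>|z_j|\ \Longrightarrow\ p_i\ge p_j.\tag{3}$$
We call $(p,\alpha)$ an *ordered solution* if $\alpha$ solves the SVM with weights $p$ for some $C$, condition (3) holds, and $w\ne0$. A bound on all ordered solutions covers every symmetric regularizer, however it was selected.

Our main tool is the inequality of Gordon (1988), in the form given by Thrampoulidis, Oymak, and Hassibi (2014, Theorem II.1(i)). Let $\Xi,g,h$ have independent standard Gaussian entries, let $\mathcal S,\mathcal T$ be compact, and let $\Psi$ be continuous. Then for every $c$,
$$\Pr\Big[\min_{a\in\mathcal S}\max_{b\in\mathcal T}\ b^\top\Xi a+\Psi(a,b)<c\Big]\le2\Pr\Big[\min_{a\in\mathcal S}\max_{b\in\mathcal T}\ \|a\|h^\top b+\|b\|g^\top a+\Psi(a,b)\le c\Big].\tag{4}$$

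The use of (4) to locate optimizers is due to Stojnic (2013) and to those authors. Miolane and Montanari (2021) made such an analysis uniform in the Lasso parameter, whereas we need uniformity over an infinite-dimensional family. The passage from kernel weights to block penalties is known (Tomioka and Suzuki 2010), and so is the reduction of penalty design to denoising (Celentano and Montanari 2022). The tuned SVM itself was studied with the replica method by Risau-Gusman and Gordon (2001).

## Kernel Learning versus the Average Kernel

In this section, the rows $x_j$ of $X$ are independent $N(0,I_d)$ vectors, and $y_j=\operatorname{sign}(v^\top x_j)$ for a unit vector $v$. We fix $r$ and let $m\to\infty$ with $n/d\to\delta\in(0,\infty)$. We assume that $\sqrt d\,|v_i|\le\Lambda$ for a constant $\Lambda$, and that the empirical law of the blocks $\sqrt d\,v_i$ converges to that of a random vector $W$. Thus $\mathbb E|W|^2=r$.

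Let $w^\perp$ be the component of $w$ orthogonal to $v$. The *quality* of $w$ is
$$\xi(w)=v^\top w/\|w^\perp\|,$$
and its test error is $\pi^{-1}\operatorname{arccot}\xi(w)$.

### Reduction to a Gaussian Game

Let $\mathcal O$ consist of the functions $\omega(u)=\int_0^u\zeta$, where $\zeta>0$ is nondecreasing and $\zeta(u)/u$ is nonincreasing on $(0,\infty)$. We attach a class of penalties to each of three families of solutions:

- all of $\mathcal O$ to ordered solutions;
- the $\omega$ with concave $\zeta$ to classical solutions;
- the positive multiples of $u^2$ to average-kernel solutions.

Each class contains $u^2$ and is closed under positive combinations and rescaling of $u$.

Put $\Omega(w)=\sum_i\omega(|w_i|)$. A *game* has payoff $\alpha^\top Aw$, maximized over $w\in\mathcal W$ and minimized over $\alpha\in\mathcal A$, where
$$\mathcal W=\{w:\Omega(w)\le1\},\qquad\mathcal A=\{\alpha:0\le\alpha\le C,\ e^\top\alpha=\sigma\},\qquad\sigma>0 .$$
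Lemma 1 shows that, to bound the quality of a family, it suffices to exclude a single value.

**Lemma 1.** *Let $w$ be a classifier from one of the three families, and let $\xi(A^\top e)<\xi<\xi(w)$. Then some game with $\omega$ in the attached class has a saddle point $(w',\alpha')$ with $\xi(w')=\xi$ and $\|w'\|=\|\alpha'\|=1$.*

*Proof.* We first find $\omega$ with $z\in\partial\Omega(w)$. For an ordered solution, let $\zeta$ interpolate linearly the points $(|w_i|,|z_i|)$ with $w_i\ne0$, and extend it by constants. By (3), both $|z_i|$ and $p_i$ are nondecreasing functions of $|w_i|$ on these blocks, and $|z_i|\le\zeta(0+)$ on the others. Hence $\omega\in\mathcal O$ and $z\in\partial\Omega(w)$.

For $L_1$-MKL, take $\zeta$ constant. For the other classical solutions, $|w_i|$ is an increasing convex function of $|z_i|$ vanishing at zero, and we take its inverse.

The SVM solution maximizes $\alpha^\top(e-Aw)$ over the box. After normalizing $\omega$, the pair $(w,\alpha)$ is therefore a saddle point of a game, with value $M_0=\sum_ip_i|z_i|^2>0$.

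Let $M(w')=\min_{\alpha'\in\mathcal A}\alpha'^\top Aw'$. By homogeneity, $w$ minimizes $\Omega$ on $\{M\ge M_0\}$. Conversely, a minimizer of any penalty on this set maximizes $M$ on the corresponding sublevel set, so it is part of a saddle point.

For $0<\epsilon\le1$, the penalty $(1-\epsilon)\omega+\epsilon u^2$ has a unique minimizer. It is continuous in $\epsilon$ and has norm at most $\|w\|$. Its limit points as $\epsilon\to0$ lie in the convex set of minimizers for $\omega$. At $\epsilon=1$ it is a positive multiple of the shortest vector in $A^\top\mathcal A$.

Now lower $C$ to $\sigma/n$. This shortest vector moves continuously to a multiple of $A^\top e$, and it never vanishes because $Av>0$. We have joined $w$ to $A^\top e$ by a connected set of nonzero saddle-point classifiers. One of them has quality $\xi$, and rescaling its game gives unit norms. ∎

Put $t=Av$. Let $g\in\mathbb R^d$ and $h\in\mathbb R^n$ be standard Gaussian vectors, independent of each other and of the data, and define
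$$\Gamma(w,\alpha)=n^{-1/2}\big[(v^\top w)\,\alpha^\top t+\|w^\perp\|\,\alpha^\top h+\|\alpha\|\,g^\top w\big].$$
For a fixed radius $B$, let $\overline{\mathcal W}$ and $\overline{\mathcal A}$ be the intersections of $\mathcal W$ and $\mathcal A$ with the balls of radius $B$. The next lemma transfers the saddle points of all games to $\Gamma$ simultaneously.

**Lemma 2.** *Almost surely there are $\varepsilon_m\to0$ with the following property. For every game and every saddle point $(\hat w,\hat\alpha)$ of its payoff on $\overline{\mathcal W}\times\overline{\mathcal A}$, some $(w,\alpha)\in\overline{\mathcal W}\times\overline{\mathcal A}$ satisfies*
$$\max_{\overline{\mathcal W}}\Gamma(\cdot,\alpha)\le\min_{\overline{\mathcal A}}\Gamma(w,\cdot)+\varepsilon_m,\tag{5}$$
*and $(v^\top w,\|w^\perp\|,\|\alpha\|)$ is within $\varepsilon_m$ of $(v^\top\hat w,\|\hat w^\perp\|,\|\hat\alpha\|)$.*

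*Proof.* By scaling, take $B=1$. Fix a small $\varepsilon>0$. We construct $O(\varepsilon)$-nets of size $e^{o(m)}$ in the Hausdorff distance for both families of sets.

Take the geometric grid from $\varepsilon/\sqrt m$ to $1$ with ratio $1+\varepsilon$. At each grid point, record $\min(\omega,2)$ rounded down to a multiple of $\varepsilon/m$. There are $\exp O(\log^2m)$ possible records. Suppose $\omega$ and $\tilde\omega$ share a record and $w\in\overline{\mathcal W}$. Rounding its block norms down to the grid, or to zero, moves $w$ by $O(\varepsilon)$ and gives $\tilde\Omega\le1+\varepsilon$. Division by $1+\varepsilon$ then gives $\tilde\Omega\le1$. So one set per record forms a net.

Each nonempty $\overline{\mathcal A}$ has the form
$$c_1e+\{\beta\perp e:\ -c_1\le\beta\le c_2,\ \|\beta\|\le c_3\},\qquad c_1,c_2,c_3\in[0,1].$$
Record the $c_k$ to precision $\varepsilon^2/n$. If one is below $\varepsilon/n$, the set has diameter $O(\varepsilon)$. Otherwise the record determines each $c_k$ within a factor $1+O(\varepsilon)$. This gives a net of polynomial size.

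Cut each net set $\mathcal W_0$ into closed slices $\mathcal S$ on which $v^\top w$ and $\|w^\perp\|$ vary by at most $\varepsilon$. Cut each net set $\mathcal A_0$ into slices $\mathcal T$ according to $\|\alpha\|$ in the same way.

We have $A=tv^\top+\Xi(I-vv^\top)$, where $\Xi$ is standard Gaussian and independent of $t$. Condition on $t$ and apply (4) to the payoff and to its negative. (To match its form, replace the projection by $I-\gamma vv^\top$ and let $\gamma\uparrow1$.) The auxiliary values are $O(n^{-1/2})$-Lipschitz in $(g,h)$, and $g^\top v/\sqrt n$ is negligible. By Gaussian concentration, each of the inequalities
$$\max_{\mathcal S}\min_{\mathcal A_0}\frac{\alpha^\top Aw}{\sqrt n}\le\max_{\mathcal S}\min_{\mathcal A_0}\Gamma+\varepsilon,\qquad
\min_{\mathcal T}\max_{\mathcal W_0}\frac{\alpha^\top Aw}{\sqrt n}\ge\min_{\mathcal T}\max_{\mathcal W_0}\Gamma-\varepsilon$$
fails with probability exponentially small in $m$. Almost surely, all of them hold for large $m$, and both payoffs are $O(1)$-Lipschitz on the unit balls.

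Choose the net sets near $\overline{\mathcal W},\overline{\mathcal A}$ and the slices near $\hat w,\hat\alpha$. Both left sides are within $O(\varepsilon)$ of $\hat\alpha^\top A\hat w/\sqrt n$. The outer optimizers on the right, moved back into $\overline{\mathcal W}$ and $\overline{\mathcal A}$, satisfy the claim with error $O(\varepsilon)$. Finally, let $\varepsilon\to0$ slowly. ∎

Let $T\sim|N(0,1)|$, $H\sim N(0,1)$, $Z\sim N(0,I_r)$ and $W$ be independent. Almost surely, the empirical laws of $(t_j,h_j)$ and $(\sqrt d\,v_i,g_i)$ converge to those of $(T,H)$ and $(W,Z)$ in quadratic Wasserstein distance, and $\xi(A^\top e)\to\sqrt{2\delta/\pi}$. We work on this event and that of Lemma 2.

### The Scalar Problem for the SVM

A *ramp* is a function $b(u)=\min\{\tau,(\kappa-u)_+\}$ with $\tau\in(0,\infty]$ and $\kappa\in(-\infty,\infty]$, not both infinite. For $\xi>0$ and $U=\xi T+H$, put
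$$N(b,\xi)=\delta\,\mathbb E\,b(U)^2,\qquad S(b)=\delta\sqrt{2/\pi}\;\mathbb E\,b(H),\qquad D(b,\xi)=-\delta\,\mathbb E\,b'(U).$$
The function $N$ is nonincreasing in $\xi$, and integration by parts gives
$$\delta\,\mathbb E[b(U)H]=-D,\qquad\delta\,\mathbb E[b(U)T]=S-\xi D.\tag{6}$$
Define
$$\xi^*=\sup\{S(b):\ N(b,S(b))\le1\}.$$
We will see that this is the limiting quality of the tuned average-kernel SVM. Its properties are collected in Lemma 3.

**Lemma 3.**

1. *We have $\xi^*\ge\delta/\pi$ and $(\xi^*)^2\le\delta\sqrt{1+(\xi^*)^2}$. In particular, $\xi^*\le\delta+1$.*
2. *If a ramp has $N(b,\xi)\le1$ and $S(b)\ge\xi\sqrt{N(b,\xi)}$, then $\xi\le\xi^*$.*
3. *We have $\xi^*>\sqrt{2\delta/\pi}$, and the supremum is attained by a nonconstant ramp $b^*$ with $N(b^*,\xi^*)=1$.*

*Proof.* Put $s=(1+\xi^2)^{-1/2}$ and $c=\xi s$, and let $\phi,\Phi$ be the standard normal density and distribution function. The density of $U$ is $2s\phi(su)\Phi(cu)$. Define
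$$\langle f,\tilde f\rangle=\delta\,\mathbb E f(U)\tilde f(U),\qquad\psi(u)=\frac{\phi(cu)}{c\,\Phi(cu)}.$$
Then $N=\|b\|^2$ and $S=\xi\langle b,\psi\rangle$. By the standard properties of the Mills ratio, $\psi>0$, $-1<\psi'<0$ and $\psi(\infty)=0$.

(1) The ramp $(-u)_+$ has $S=\delta/\pi$. Bounding the density of $T$ by $\sqrt{2/\pi}$ gives $N\le2\delta/(3\pi\xi)$, so this ramp is feasible.

For any feasible ramp and $\xi=S(b)$, we have $1=\langle b,\psi\rangle\le\|\psi\|$. Since $\psi(u)\le\psi(0)+(-u)_+$,
$$1\le\|\psi\|^2=\frac{\delta\sqrt{2/\pi}}{\xi}\,\mathbb E\,\psi(H)\le\frac{3\delta}{\pi\xi c}\le\frac{\delta}{\xi c}.$$

(2) Maximize $\langle f,\psi\rangle$ over the functions $f=\min\{\tau,\gamma(\kappa-u)_+\}$ with $\|f\|\le1$ and steepness $\gamma\in[1,\infty]$, where $\gamma=\infty$ denotes a step. A maximizing sequence has a subsequence converging almost everywhere, and hence weakly, to such a function. So a maximizer $f$ exists, and $\|f\|=1$. Its value $\beta$ is at least $1$, because $b/\|b\|$ is a candidate. Since $\psi(\infty)=0$, a normalized step with large $\kappa$ beats the constant function. Thus $f$ is nonconstant, and $\beta>1$ if $b$ is constant.

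Suppose $\gamma>1$. The function $\beta f$ is a line of slope $-\beta\gamma<-1$, possibly vertical, clipped to $[0,\beta\tau]$. This line meets the graph of $\psi$ exactly once. Rotate it slightly about that point toward slope $-1$, and clip it as before to obtain $\tilde f$.

The new line lies between the old line and $\psi$. Hence $\tilde f$ is everywhere at least as close to $\psi$ as $\beta f$ is, and strictly closer on an interval. Expanding the squared distances gives
$$2\langle\tilde f,\psi\rangle>\beta^2+\|\tilde f\|^2\ge2\beta\|\tilde f\|.$$
For a small rotation, $\tilde f/\|\tilde f\|$ still has steepness above $1$, which contradicts maximality.

So $f$ is a ramp with $S(f)=\beta\xi$ and $N(f,\beta\xi)\le N(f,\xi)=1$. Therefore $\xi^*\ge\beta\xi$.

(3) The best feasible constant is $b=\delta^{-1/2}$, with $S=\sqrt{2\delta/\pi}$. For it, the argument above has $\beta>1$, so $\xi^*>\sqrt{2\delta/\pi}$. Ramps are $1$-Lipschitz, so a maximizing sequence has a locally uniform subsequential limit $b^*$, which attains the supremum. If $N(b^*,\xi^*)<1$, a small increase of $\kappa$ would increase $S$ and preserve feasibility. ∎

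### When No Regularizer Helps

For a family of solutions, let $\xi_m$ be the supremum of their qualities on the given data. We say that the family *helps* if $\liminf\xi_m>\xi^*$ almost surely, and *does not help* if $\limsup\xi_m\le\xi^*$ almost surely.

For $\mu>0$, put
$$Y=\mu W+Z,\qquad\Delta=(W-\mu Z)^\top Y,\qquad J_\mu(\theta)=\mathbb E\big[\Delta\,\mathbf 1\{|Y|>\theta\}\big].$$
Note that $J_\mu(0)=0$. Call $k\ge0$ *admissible* if it is nondecreasing and $k(|Y|)|Y|$ is square integrable. For the classical family we also require $uk(u)$ to be convex, and for the average kernel we require $k$ to be constant. The following theorem bounds a whole family at once.

**Theorem 1.** *Consider one of the three families. Suppose that, for all $\mu$ in some interval $(\xi^*,\xi^*+\varepsilon)$,*
$$\mathbb E[k(|Y|)\Delta]\le0\quad\text{for every admissible }k.\tag{7}$$
*Then the family does not help. For ordered solutions, (7) is equivalent to $J_\mu\le0$. For the average kernel, it always holds.*

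*Proof.* The last two claims follow by writing $k$ as a mixture of steps and using $J_\mu(0)=0$.

Fix $\xi\in(\xi^*,\xi^*+\varepsilon)$, and put $s=(1+\xi^2)^{-1/2}$ and $c=\xi s$. Suppose $\xi_m>\xi$ infinitely often. Lemmas 1 and 3(3) give saddle points of quality exactly $\xi$. Lemma 2 with $B=2$ then gives pairs $(w,\alpha)$ satisfying (5), with
$$v^\top w\to c,\qquad\|w^\perp\|\to s,\qquad\|\alpha\|\to1.$$
Pass to a subsequence along which
$$\alpha^\top t/\sqrt n\to a_t\ge0,\qquad\alpha^\top h/\sqrt n\to a_h,\qquad g^\top w/\sqrt d\to\chi\le s.$$

*Step 1: first-order conditions.* In a fixed neighborhood of $(w,\alpha)$, the second derivatives of $\Gamma$ are bounded. Moving a short distance along segments in (5), we obtain
$$\nabla_w\Gamma^\top(w'-w)\le o(1),\qquad\nabla_\alpha\Gamma^\top(\alpha'-\alpha)\ge-o(1),$$
uniformly on $\overline{\mathcal W}$ and $\overline{\mathcal A}$. With $\mu=\sqrt\delta\,(a_t-\xi a_h)$ and $u=\xi t+h$, the gradients are, up to $o(1)$ in norm,
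$$\sqrt\delta\,\nabla_w\Gamma=\mu v+\frac g{\sqrt d}+\frac{\sqrt\delta\,a_h}{s}\,w,\qquad\nabla_\alpha\Gamma=\frac{su}{\sqrt n}+\frac{\chi\alpha}{\sqrt\delta}.\tag{8}$$

The pairs $(t_j,h_j)$ and $(t_j,-h_j)$ have the same limiting law, so some permutation matches them with vanishing mean square error. Permuting $\alpha$ accordingly changes $\Gamma$ by $-2sa_h+o(1)$. Hence $a_h\le0$, and so $\mu\ge0$.

Let $\mathcal W_1$ be the intersection of $\mathcal W$ with the unit ball. On it we have $w^\top(w'-w)\le o(1)$, so (8) gives
$$\max_{w'\in\mathcal W_1}(\mu v+g/\sqrt d)^\top w'\le\mu c+\chi+o(1).\tag{9}$$

*Step 2: $\mu\ge\xi$.* Fix a rational $\mu_1\in(\xi^*,\xi)$, and let $w^1$ maximize $(\mu_1v+g/\sqrt d)^\top w'$ on $\mathcal W_1$. By the Lagrange conditions, $\mu_1v+g/\sqrt d$ is a subgradient at $w^1$ of a penalty in the same class.

The blocks $Y_i=\mu_1\sqrt d\,v_i+g_i$ almost surely have distinct norms. Interpolating linearly through the origin and the points $(|Y_i|,\sqrt d\,|w^1_i|)$, we can therefore write
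$$\sqrt d\,w_i^1=k_m(|Y_i|)\,Y_i$$
with $k_m$ admissible for the family.

Since $\|w^1\|\le1$ and a positive fraction of the $|Y_i|$ exceeds any fixed level, the $k_m$ are locally bounded. By Helly's theorem and Fatou's lemma, a subsequence converges pointwise to an admissible $k$. The blocks with large $|Y_i|$ contribute uniformly little to the next inner product, by Cauchy–Schwarz. Thus (7) at $\mu_1$ gives
$$(v-\mu_1g/\sqrt d)^\top w^1\to r^{-1}\mathbb E[k(|Y|)\Delta]\le0 .$$
It follows that $v^\top w^1\le\mu_1\|(w^1)^\perp\|+o(1)$, and hence
$$\limsup v^\top w^1\le\mu_1/\sqrt{1+\mu_1^2}<c.$$

Since $w$ is within $o(1)$ of $\mathcal W_1$, we also have $(\mu_1v+g/\sqrt d)^\top w^1\ge\mu_1c+\chi-o(1)$. Subtracting this from (9) gives
$$(\mu-\mu_1)(c-v^\top w^1)\ge-o(1).$$
So $\mu\ge\mu_1$. Now let $\mu_1\uparrow\xi$.

*Step 3: $\chi>0$.* The left side of (9) is a $1$-Lipschitz function of the sorted block norms of $\mu v+g/\sqrt d$. It changes by $o(1)$ if we replace $g$ by a fresh copy and take the expectation. Rotating each block of $w$ to align it with the new vector gives
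$$\mu c+\chi+o(1)\ge\sum_i|w_i|\;\mathbb E\,|\mu v_i+Z/\sqrt d|\ge(\mu+c_0/\Lambda)\sum_i|w_i||v_i|,$$
where $c_0=\min_{|a|\le\mu\Lambda}(\mathbb E|a+Z|-|a|)>0$. Therefore $\chi\ge c_0c/\Lambda$.

*Step 4: the SVM coefficients form a ramp.* Put $\nu=\chi/(s\sqrt\delta)>0$. By the first-order condition and (8), $\alpha$ is within $o(1)$ of the projection of $-u/(\nu\sqrt n)$ onto $\overline{\mathcal A}$. This projection has norm below $2$, so it is also the projection onto $\mathcal A$. Its coordinates are thus $b_m(u_j)/(\nu\sqrt n)$ for a ramp $b_m$.

Along a subsequence, $b_m$ converges locally uniformly to a ramp $b$ with $\mathbb E\,b(U)^2=\nu^2$. Hence $N(b,\xi)=\chi^2/s^2\le1$. By (6) and Step 2,
$$S(b)/\sqrt{N(b,\xi)}=\mu\ge\xi .$$
Lemma 3(2) now gives $\xi\le\xi^*$, a contradiction. ∎

### When a Box Constraint or Entropy Helps

For the converse, we perturb the uniform weights. Let $k(u)$ be $u^2$ or a step $\mathbf 1\{u>\theta\}$. For $\ell\in(0,1)$ and $\epsilon\ge0$, consider the weight rule
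$$F(u)=\frac{\ell}{1-\ell}\,\exp(\epsilon k(u)),$$
with all intermediate values allowed at a jump. Weights $p_i\propto F(\text{const}\cdot|z_i|)$ are those of SMKL for $k=u^2$, of box MKL for a step, and of the average kernel for $\epsilon=0$.

Let $\zeta$ be the inverse of $u\mapsto uF(u)$, so that $\omega=\int\zeta$ lies in $\mathcal O$. Let $\eta(Y)$ minimize $\frac12|\eta-Y|^2+\omega(|\eta|)$. Equivalently,
$$\eta=F(|Y-\eta|)\,(Y-\eta).$$
In this subsection, put
$$c=r^{-1}\mathbb E\,W^\top\eta,\qquad\chi=r^{-1}\mathbb E\,Z^\top\eta,\qquad s^2=r^{-1}\mathbb E|\eta|^2-c^2,\qquad\xi=c/s .$$
Lemma 4 turns a solution of three scalar equations into a solution of MKL.

**Lemma 4.** *Suppose a nonconstant ramp $b$ satisfies*
$$N(b,\xi)=\chi^2/s^2,\qquad S(b)=\mu\chi/s,\qquad D(b,\xi)=\chi.\tag{10}$$
*Then almost surely there are MKL solutions with weight rule $F$ whose quality tends to $\xi$.*

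*Proof.* Put $u=\xi t+h$ and $\nu=\chi/(s\sqrt\delta)$, and define
$$w_i^\circ=\eta(\mu\sqrt d\,v_i+g_i)/\sqrt d,\qquad\alpha_j^\circ=b(u_j)/(\nu\sqrt n).$$
Then $v^\top w^\circ\to c$, $\|w^{\circ\perp}\|\to s$, $g^\top w^\circ/\sqrt d\to\chi$ and $\|\alpha^\circ\|\to1$.

Normalize the penalty as $\Omega(w)=d^{-1}\sum_i\omega(\sqrt d\,|w_i|)$, and take the game with
$$\mathcal W=\{\Omega\le r^{-1}\mathbb E\,\omega(|\eta|)\},\qquad C=\frac{\tau}{\nu\sqrt n},\qquad\sigma=\frac{\sqrt n\;\mathbb E\,b(U)}{\nu}.$$
Rescaling $w^\circ$ by $1+o(1)$ and shifting $\kappa$ by $o(1)$ shows that $w^\circ$ and $\alpha^\circ$ are within $o(1)$ of these sets. Choose $B$ larger than both limiting norms. Let $(\hat w,\hat\alpha)$ be a saddle point of the truncated game, and let $(w,\alpha)$ be given by Lemma 2. By (5),
$$\Gamma(w^\circ,\alpha)-\Gamma(w,\alpha^\circ)\le o(1).$$

Put $z^\circ=\mu v+g/\sqrt d-w^\circ=\nabla\Omega(w^\circ)$. By (6), (8) and (10), the difference above equals, up to $o(1)$,
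$$\frac{s\,(u+b(u))^\top(\alpha-\alpha^\circ)}{\sqrt n}+\frac{\chi\,(\|\alpha\|-\alpha^\top\alpha^\circ)}{\sqrt\delta}+\frac{z^{\circ\top}(w^\circ-w)}{\sqrt\delta}+\frac{s\|w^\perp\|-w^\top w^{\circ\perp}}{\sqrt\delta}.$$
Each term is at least $-o(1)$. For the first, $u_j+b(u_j)$ exceeds $\kappa$ only where $\alpha_j^\circ=0$, and is below $\kappa$ only where $\alpha_j^\circ=C$. For the third we use convexity of $\Omega$, and for the other two Cauchy–Schwarz. Hence all four terms tend to zero.

The second term and the constraint $e^\top\alpha=\sigma$ give $\|\alpha\|\to1$. By the fourth, every subsequence has a further subsequence on which $w=\gamma_1w^\circ+\gamma_2v+o(1)$ for constants $\gamma_1,\gamma_2$. By the third,
$$\Omega(w)-\Omega(w^\circ)-z^{\circ\top}(w-w^\circ)\to0 .$$

Since $\zeta(u)\le u/F(0)$, the function $\Omega$ is uniformly Lipschitz on bounded sets, and we may pass to the limit. The Bregman divergence of $\omega(|\cdot|)$ between $\gamma_1\eta+\gamma_2W$ and $\eta$ thus vanishes almost surely. This function is locally strictly convex outside a ball, so the two vectors agree whenever $|\eta|$ is large. Now $W$ is bounded, while $\eta$ is unbounded conditionally on $W$. This forces $\gamma_1=1$ and $\gamma_2=0$.

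Hence $\xi(\hat w)\to\xi$, and the truncation is eventually inactive. The value of the game is positive, because $\mathcal W$ contains a positive multiple of $v$. The Lagrange condition in $w$ therefore gives $\hat w_i=p_i(A^\top\hat\alpha)_i$, with weights following the rule $F$.

The condition in $\alpha$ gives a threshold $\kappa'$ such that $\hat\alpha_j=C$ when $(A\hat w)_j<\kappa'$, and $\hat\alpha_j=0$ when $(A\hat w)_j>\kappa'$. Positivity of the value implies $\kappa'>0$. Dividing $\hat w$, $\hat\alpha$ and $C$ by $\kappa'$ yields the optimality conditions of the SVM. If $C=\infty$, any sufficiently large finite $C$ serves. ∎

The following theorem is the counterpart of Theorem 1.

**Theorem 2.**

1. *The best quality of the average-kernel SVM over all $C$ converges almost surely to $\xi^*$.*
2. *If $J_{\xi^*}(\theta)>0$ for some $\theta$, then box MKL helps.*
3. *If $\mathbb E|W|^4>r(r+2)$, then SMKL helps, for every $\delta$.*

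*Proof.* Put $D^*=D(b^*,\xi^*)>0$. By (6), $\xi^*(1-D^*)=\delta\,\mathbb E[b^*(U)T]>0$, so $D^*<1$. For $\epsilon=0$ we have $\eta=\ell Y$, $\chi=s=\ell$ and $\xi=\mu$. Thus $(b,\mu,\ell)=(b^*,\xi^*,D^*)$ solves (10). Lemma 4 and Theorem 1 give part 1.

For small $\epsilon$, dominated convergence gives
$$\eta=\ell Y+\epsilon\,\ell(1-\ell)\,k\big((1-\ell)|Y|\big)\,Y+o(\epsilon)$$
in $L^2$, uniformly for $(\mu,\ell)$ near $(\xi^*,D^*)$. Also, $r(s^2-\chi^2)$ is the squared $L^2$ distance from $\eta$ to the span of $W$ and $Z$. Consequently,
$$\xi=\mu+\frac{\epsilon(1-\ell)}r\,\mathbb E\big[k\big((1-\ell)|Y|\big)\Delta\big]+o(\epsilon),\qquad0\le1-\frac{\chi^2}{s^2}=O(\epsilon^2).\tag{11}$$

For part 2, take the step at $(1-D^*)\theta$. For part 3, take $k=u^2$ and use the Gaussian moment identity
$$\mathbb E[|Y|^2\Delta]=\mu^3\big(\mathbb E|W|^4-r(r+2)\big).$$
In both cases the expectation in (11) is positive on a small rectangle
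$$\xi^*\le\mu\le\xi^*+\beta_1,\qquad|\ell-D^*|\le\beta_2 .$$

On this rectangle, define $b$ by shifting the parameter $\kappa$ of $b^*$ until the first equation of (10) holds. As $N$ is continuous and strictly increasing in $\kappa$, this defines $b$ continuously in $(\mu,\ell,\epsilon)$, provided that the rectangle and $\epsilon$ are small. At $\epsilon=0$, the ramp depends only on $\mu$. Choose $\beta_1$ small relative to $\beta_2$, and then $\epsilon>0$ small. The other two equations have the following signs on the sides.

- The function $D-\chi$ is positive at $\ell=D^*-\beta_2$ and negative at $\ell=D^*+\beta_2$, by continuity.
- The function $S-\mu\chi/s$ is negative at $\mu=\xi^*+\beta_1$, by Lemma 3(2) at $\epsilon=0$ and continuity.
- It is positive at $\mu=\xi^*$. Indeed, $\partial_\xi N(b^*,\xi^*)<0$, so (11) gives $N(b^*,\xi)<\chi^2/s^2$. The shift of $\kappa$ is therefore upward, and $S(b)>\xi^*\ge\mu\chi/s$.

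The Poincaré–Miranda theorem now gives a solution of (10) in the rectangle. By (11) it has $\xi>\mu\ge\xi^*$, and Lemma 4 applies. ∎

The improving classifier solves a convex problem specified by the training data, $\delta$ and the law of $|W|$. It does not need to know which kernels are relevant.

### The Complementary Information Ratio

We now assume that a fraction $\rho\in(0,1]$ of the kernels are equally relevant and the rest are irrelevant. Thus $|W|^2=r/\rho$ with probability $\rho$, and $W=0$ otherwise. Corollary 3 gives the boundary announced in the introduction.

**Corollary 3.** *If (1) holds, box MKL helps. If the strict reverse inequality holds, the family of all ordered solutions does not help. If $\rho<r/(r+2)$, SMKL helps for every $\delta$.*

*Proof.* The last claim is Theorem 2(3), since $\mathbb E|W|^4=r^2/\rho$.

The joint law of $(|Y|,\Delta)$ depends only on that of $|W|$, so we may take $W$ rotation invariant. Put $a=\mu\sqrt{r/\rho}$. The density of $Y$ relative to $N(0,I_r)$ is $L(|Y|)$, where
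$$L(u)=1-\rho+\sum_{j\ge0}l_ju^{2j},\qquad l_0=\rho \exp(-a^2/2),\qquad l_{j+1}=\frac{a^2\,l_j}{(2j+2)(2j+r)}.$$
Tweedie's formula $\mathbb E[\mu W\mid Y]=\nabla\ln L$ gives $\mu\,\mathbb E[\Delta\mid|Y|=u]=u^2Q(u)/L(u)$, with
$$Q(u)=(1+\mu^2)\frac{L'(u)}u-\mu^2L(u)=-\mu^2(1-\rho)+\sum_{j\ge0}l_j\Big[\frac{(1+\mu^2)a^2}{2j+r}-\mu^2\Big]u^{2j}.$$
In particular,
$$Q(0)=\mu^2\exp(-a^2/2)\,\big[\mu^2-(1-\rho)\big(\exp(a^2/2)-1\big)\big].$$
The derivative $J_\mu'$ has the sign of $-Q$, and $J_\mu(0)=J_\mu(\infty)=0$.

If (1) holds, then $Q(0)<0$ at $\mu=\xi^*$. So $J_{\xi^*}(\theta)>0$ for small $\theta>0$, and Theorem 2(2) applies.

The brackets in the series for $Q$ decrease with $j$ and are eventually negative. By Descartes' rule for power series, an entire function has no more positive zeros than its coefficients have sign changes (Pólya and Szegő 1976, Part V). If $Q(0)\ge0$, it follows that $Q$ is first positive and then negative, so $J_\mu\le0$. Under the strict reverse of (1), this holds for all $\mu$ near $\xi^*$, and Theorem 1 applies. ∎

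The ratio of the right side of (1) to its left side increases with $\xi^*$ when $\rho<1$, starting from $r(1-\rho)/(2\rho)$. Hence MKL always helps for $\rho\le r/(r+2)$, never helps for $\rho=1$, and has a single critical value of $\xi^*$ in between.

Corollary 4 shows that the classical regularizers miss this boundary. Define
$$I(a)=\frac{\int_0^1u^2\exp(-a^2u^2/2)\,du}{\int_0^1u\exp(-a^2u^2/2)\,du}.$$
This is the mean of a law on $[0,1]$ that shifts toward zero as $a$ grows. So $I$ decreases from $I(0)=2/3$, and $aI(a)\to\sqrt{\pi/2}$.

**Corollary 4.** *Let $r=1$. If $1-\rho<I(\xi^*/\sqrt\rho)$, then the family of all SMKL and $L_q$-MKL solutions does not help. Consequently, as $\rho\to1$, these methods do not help when*
$$\delta<\frac{\sqrt{\pi/2}-o(1)}{1-\rho},$$
*whereas box MKL helps when*
$$\delta>(\pi+o(1))\sqrt{2\ln\frac1{1-\rho}}.$$

*Proof.* We verify (7) for $\mu$ near $\xi^*$. The case $Q(0)\ge0$ was treated above. If $Q(0)<0$, then Descartes' rule and $\mathbb E\Delta=0$ show that $Q$ has signs $-,+,-$, with zeros $u_1<u_2$.

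Let $\gamma_0+\gamma_1u$ be the line that agrees with the convex function $uk(u)$ at $u_1$ and $u_2$. Then $\gamma_0\le0$, and $(uk(u)-\gamma_0-\gamma_1u)Q(u)\le0$ for all $u>0$. Therefore
$$\mathbb E[k(|Y|)\Delta]\le\gamma_0\,\mathbb E[\Delta/|Y|].$$

We have $\mathbb E[W\operatorname{sign}Y]=\sqrt\rho\,(2\Phi(a)-1)$, and $\mathbb E[Z\operatorname{sign}Y]$ is twice the density of $Y$ at zero. Hence
$$\mathbb E[\Delta/|Y|]=\sqrt{2\rho/\pi}\int_0^a\big(u-(1-\rho)a\big)\,u\exp(-u^2/2)\,du .$$
This is positive when $1-\rho<I(a)$, which proves the first claim.

As $\rho\to1$, this condition holds up to $\xi^*\sim\sqrt{\pi/2}/(1-\rho)$, while the critical value in (1) satisfies $(\xi^*)^2\sim2\ln\frac1{1-\rho}$. The bounds $\delta/\pi\le\xi^*\le\delta+1$ complete the proof. ∎

## Evaluation on Toy Data

Table 1 evaluates the thresholds of Corollaries 3 and 4. The entries are rounded values of the formulas, and no simulation is involved.

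Table 1: Critical values of the test error $E$ of the tuned average kernel, for $r=1$.

| $\rho$ | Boundary for MKL as a whole (it helps below) | SMKL and $L_q$-MKL do not help above |
|---|---|---|
| 0.50 | 23.2% | 17.7% |
| 0.85 | 12.0% | 4.1% |
| 0.95 | 9.7% | 1.3% |

The toy experiment of Xu et al. (2010) has 50 training points, 34 relevant features, and between 34 and 40 features in total. Thus $\rho\ge0.85$ and $\delta<1.5$. Lemma 3 gives $(\xi^*)^2\le3$, and at $(\xi^*)^2=3$ the right side of (1) is below $0.74$.

All seven settings therefore lie where no regularizer helps. For Gaussian features in these proportions, the limiting error of SMKL is no smaller than that of its own initial point with $C$ tuned. This is consistent with the reported advantage of SMKL over $L_1$-MKL and $L_2$-MKL, since SMKL approaches the average kernel as $\lambda$ grows.

## Conclusion

We have determined when learning the kernel weights improves on averaging them, for linear kernels on Gaussian blocks with noiseless labels. The negative result holds simultaneously for all symmetric regularizers, and a box constraint attains the boundary. Entropy helps at every sample size when the relevance profile has a larger fourth moment than a Gaussian vector, but it is far from the boundary when almost all kernels are relevant.

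The results are asymptotic. They leave open the case of equality in (1), the size of the best improvement, and the exact boundary of SMKL between Corollaries 3 and 4.

## References

Aubin, B.; Krzakala, F.; Lu, Y. M.; and Zdeborová, L. 2020. Generalization error in high-dimensional perceptrons: Approaching Bayes error with convex optimization. In *Advances in Neural Information Processing Systems 33*.

Celentano, M., and Montanari, A. 2022. Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.* 50.

Cortes, C. 2009. Can learning kernels help performance? Invited talk, *Int. Conf. on Mach. Learn.*

Gehler, P., and Nowozin, S. 2009. On feature combination for multiclass object classification. In *Proc. of Int. Conf. on Computer Vision*.

Gordon, Y. 1988. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*. Springer.

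Kloft, M., and Blanchard, G. 2012. On the convergence rate of $\ell_p$-norm multiple kernel learning. *J. Mach. Learn. Res.* 13.

Kloft, M.; Brefeld, U.; Sonnenburg, S.; and Zien, A. 2011. $\ell_p$-norm multiple kernel learning. *J. Mach. Learn. Res.* 12.

Lanckriet, G. R. G.; Cristianini, N.; Bartlett, P.; El Ghaoui, L.; and Jordan, M. I. 2004. Learning the kernel matrix with semidefinite programming. *J. Mach. Learn. Res.* 5.

Micchelli, C. A.; Morales, J. M.; and Pontil, M. 2013. Regularizers for structured sparsity. *Adv. Comput. Math.* 38.

Miolane, L., and Montanari, A. 2021. The distribution of the Lasso: Uniform control over sparse balls and adaptive parameter tuning. *Ann. Statist.* 49.

Pólya, G., and Szegő, G. 1976. *Problems and Theorems in Analysis II*. Springer.

Risau-Gusman, S., and Gordon, M. B. 2001. Statistical mechanics of learning with soft margin classifiers. *Phys. Rev. E* 64.

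Salehi, F.; Abbasi, E.; and Hassibi, B. 2020. The performance analysis of generalized margin maximizers on separable data. In *Proc. of Int. Conf. on Mach. Learn.*

Stojnic, M. 2013. A framework to characterize performance of LASSO algorithms. arXiv:1303.7291.

Thrampoulidis, C.; Oymak, S.; and Hassibi, B. 2014. The Gaussian min-max theorem in the presence of convexity. arXiv:1408.4837.

Tomioka, R., and Suzuki, T. 2010. Regularization strategies and empirical Bayesian learning for MKL. arXiv:1011.3090.

Wang, S.; Weng, H.; and Maleki, A. 2020. Which bridge estimator is the best for variable selection? *Ann. Statist.* 48.

Xu, Z.; Jin, R.; Zhu, S.; Lyu, M. R.; and King, I. 2010. Smooth optimization for effective multiple kernel learning. In *Proc. of AAAI Conf. on Artificial Intelligence*.
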